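# Backtracking versus re-solving in trust-region BFGS methods: an exponential gap in iteration complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** After rejecting a trial step, a trust-region method can either re-solve its subproblem or backtrack along the rejected step. We compare these choices for the unmodified BFGS update, with a monotone or nonmonotone acceptance test, when radii and steplengths are adjusted by halving and doubling. No bounds on the updated matrices are assumed.

On smooth strongly convex functions with condition number κ, re-solving methods need O(κ ln(1/ε)) iterations to reduce the optimality gap by a factor ε, in any dimension. So does the backtracking method that carries its radius from one iteration to the next. The factor κ is attained in three variables, on functions whose Hessians stay within a constant factor of a fixed matrix. On that class, with the same small scalar initial matrix, backtracking from a fixed large radius needs only O(n ln κ + ln(1/ε)) iterations in dimension n.

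**Keywords:** Unconstrained optimization; Trust-region method; BFGS update; Nonmonotone line search; Iteration complexity

## 1. Introduction

Consider the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n, \tag{1}$$

where $f$ is twice continuously differentiable. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. For a radius $r>0$, a trust-region method computes the solution $d_k(r)$ of

$$\text{minimize } m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{subject to }\|d\|\le r. \tag{2}$$

We generate the matrices by the BFGS formula

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k. \tag{3}$$

When a trial step is rejected, the classical method solves (2) again with a smaller radius [1]. Nocedal and Yuan [2] backtrack along the rejected step instead. Ahookhosh, Amini and Peyghami [3] combined this idea with a weighted form of the nonmonotone rule of Grippo, Lampariello and Lucidi [4]. The main argument for backtracking in these papers is that it saves subproblem solutions. We ask whether it can also change the order of the number of iterations.

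The existing theory does not decide this. The analysis in [3] assumes uniform upper and lower bounds on $B_k$, which (3) does not supply. For convex functions with bounded Hessians, (3) gives $\|B_k\|=O(k)$, and this suffices for Powell's convergence theorem [5]. However, the general complexity bounds of Diouane, Habiboullah and Orban [6] are then exponential in the inverse tolerance. Polynomial bounds are known for BFGS with line searches [7–9] and for trust-region methods with exact Hessians (see, e.g., [10]). We know of no published sharp bound for the combination (2)–(3).

We study four methods. Each either re-solves (S) or backtracks (B), and each starts an iteration with either an inherited radius (I) or a fixed radius (F). Thus SI is the classical method and BI is an instance of the algorithm of [3].

Suppose that $\mu I\preceq\nabla^2f\preceq LI$, put $\kappa=L/\mu$, and let the Hessians stay within a constant factor $\chi$ of a fixed matrix. Let $B_0=\mu I$, and let the largest radius be at least $D=\sqrt{2(f_0-\min f)/\mu}$ and of the same order. For $n=3$ and a sufficiently large constant $\chi$, we obtain the following worst-case numbers of iterations to halve the optimality gap.

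| | inherited radius | fixed radius |
|---|---|---|
| re-solve | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| backtrack | $\Theta(\kappa)$ | $O(\ln\kappa)$ |

The two methods in the last column differ only in their response to a rejection. Backtracking can therefore reduce the iteration count exponentially. The first column shows that inheriting the radius can cancel this gain. The three $O(\kappa)$ bounds hold in every dimension and need no assumption on $\chi$.

The use of traces and determinants for (3) is due to Powell [11] and to Byrd and Nocedal [12], and our logarithmic bound adapts the potential function of [12]. Cyclic BFGS examples were constructed by Dai [13] and Mascarenhas [14] for line searches on nonconvex functions. The new ingredients here are an amortized analysis of the radius and an attracting cycle, on a strongly convex function, along which $B_k$ degenerates.

Section 2 states the methods and their basic properties. Section 3 proves the upper bounds, Section 4 proves the lower bound, and Section 5 concludes.

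## 2. The four trust-region algorithms

Following [3], fix $\eta\in(0,1)$ and an integer $N\ge0$, and define

$$f_{l(k)}=\max_{0\le j\le\min\{k,N\}}f_{k-j},\qquad R_k=\eta f_{l(k)}+(1-\eta)f_k,$$

$$\hat\rho_k(r)=\frac{R_k-f(x_k+d_k(r))}{m_k(0)-m_k(d_k(r))}.$$

The choice $N=0$ gives the monotone methods.

**Algorithm 1** (variants SI, SF, BI and BF).

1. *Initialization.* Choose $x_0$, $B_0\succ0$, $\bar\delta>0$, $0<\rho_1\le\rho_2<1$ and $\beta\in(0,1/2)$. Set $\delta_0=\bar\delta$ and $k=0$.
2. *Trial step.* If $g_k=0$, stop. Set $r_k=\delta_k$ and $\alpha_k=1$.
3. *Rejection.* If $\hat\rho_k(r_k)<\rho_1$, use one of the following rules.
   - (S) Replace $r_k$ by $\|d_k(r_k)\|/2$ until $\hat\rho_k(r_k)\ge\rho_1$.
   - (B) Let $\alpha_k$ be the first $\alpha\in\{\frac12,\frac14,\dots\}$ with $f(x_k+\alpha d_k(r_k))\le R_k+\beta\alpha g_k^Td_k(r_k)$.
4. *Step.* Set $s_k=\alpha_kd_k(r_k)$ and $x_{k+1}=x_k+s_k$, and apply (3).
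5. *Radius.* Use one of the following rules.
   - (I) If $\alpha_k<1$, set $\delta_{k+1}=\|s_k\|$. Otherwise set $\delta_{k+1}=\min\{2r_k,\bar\delta\}$ when $\hat\rho_k(r_k)\ge\rho_2$, and $\delta_{k+1}=r_k$ when not.
   - (F) Set $\delta_{k+1}=\bar\delta$.
6. Increase $k$ by one and return to Step 2.

Each iteration uses one new gradient. Repeated solutions of (2) are not counted as iterations. We use the following assumptions.

**(H1)** The function $f$ is strictly convex, has a minimizer $x_*$, and satisfies $\nabla^2f\preceq LI$. Also $B_0\preceq LI$.

**(H2)** $\nabla^2f\succeq\mu I$ for some $\mu>0$. We then write $\kappa=L/\mu$.

**(H3)** There are a symmetric matrix $A$ and a number $\chi\ge1$ such that, for all $x$,

$$\mu I\preceq A/\chi\preceq\nabla^2f(x)\preceq A\preceq LI.$$

For example, (H3) covers a function of condition number $\chi$ composed with any invertible linear map. Assumption (H1) is in force throughout. It gives $s_k^Ty_k>0$, so that $B_k\succ0$, and it gives $\|y_k\|^2\le Ls_k^Ty_k$.

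Put

$$\Delta_k=f_k-f(x_*),\quad V_k=f_{l(k)}-f(x_*),\quad p_k=-g_k^Ts_k,\quad \pi_k=p_k+V_k-\Delta_k.$$

In Sections 2 and 3, $c$ and $C$ denote positive constants that depend only on $\rho_1,\rho_2,\beta,\eta,N$ and may change from line to line.

The solution $d=d_k(r)$ has a multiplier $\lambda\ge0$ with

$$(B_k+\lambda I)d=-g_k,\qquad \lambda(r-\|d\|)=0,\qquad -g_k^Td=d^TB_kd+\lambda\|d\|^2. \tag{4}$$

Hence the predicted reduction lies between $-g_k^Td/2$ and $-g_k^Td$, and $-g_k^Td_k(r)$ is nondecreasing in $r$.

**Lemma 2.1.** *Step 3 terminates. If $\hat\rho_k(\delta_k)<\rho_2$, then $\pi_k\le CL\|s_k\|^2$.*

**Proof.** Let $\bar\rho=\max\{\rho_2,\beta\}$. If a trial step $d$ has ratio below $\rho_2$ or fails the Armijo test, then $R_k-f(x_k+d)<\bar\rho|g_k^Td|$. Taylor's theorem gives

$$\eta(V_k-\Delta_k)+(1-\bar\rho)|g_k^Td|\le\tfrac12\sup_x d^T\nabla^2f(x)d\le\tfrac L2\|d\|^2. \tag{5}$$

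This fails for all sufficiently short trial steps, so Step 3 terminates.

If the first trial step is accepted with ratio below $\rho_2$, apply (5) to $d=s_k$. If it is rejected, apply (5) to the last rejected step, which satisfies $\|d\|=2\|s_k\|$ and $|g_k^Td|\ge p_k$. □

**Lemma 2.2.** *The sequence $\{V_k\}$ is nonincreasing. If $V_k>0$, then*

$$\sum_{j<k}\frac{\pi_j}{V_j}\le C\Big(1+\ln\frac{V_0}{V_k}\Big),\qquad \sum_{j<k}\frac{\pi_j}{V_j^2}\le\frac C{V_k}. \tag{6}$$

**Proof.** Both acceptance tests imply $f_{j+1}\le R_j-cp_j$. Thus $V_j-\Delta_{j+1}\ge c\pi_j$, and $\{V_j\}$ is nonincreasing. For $i>j$,

$$V_j-\Delta_{i+1}\ge V_j-\eta V_i-(1-\eta)\Delta_i\ge(1-\eta)(V_j-\Delta_i).$$

It follows that $V_j-V_{j+N+1}\ge c\pi_j$. (If the algorithm stops, set all later gaps equal to zero.) Split each sum in (6) into residue classes modulo $N+1$. In each class, bound the last term by using $c\pi_j\le V_j$. The other terms telescope, because $(a-b)/a\le\ln(a/b)$ and $(a-b)/a^2\le1/b-1/a$ for $a\ge b>0$. □

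## 3. Complexity analysis

In place of a bound on $\|B_k\|$, we use an average bound on

$$t_k=1+\frac{\|B_ks_k\|^2}{L\,s_k^TB_ks_k}.$$

**Lemma 3.1.** *For every $k$, $\sum_{j<k}t_j\le3k$.*

**Proof.** Let $\Pi$ be the orthogonal projector onto the span of $B_js_j$, $j<k$. Its rank is at most $k$. Summing (3) gives

$$0\le\operatorname{tr}(\Pi B_k)\le\operatorname{tr}(\Pi B_0)+kL-L\sum_{j<k}(t_j-1),$$

and $\operatorname{tr}(\Pi B_0)\le kL$. □

The next lemma shows that the radius cannot be badly scaled too often.

**Lemma 3.2.** *Consider SI, SF or BI. Let $\bar\delta\ge\theta_0\ge\theta_1\ge\dots>0$, and suppose that for each $j$,*

$$\|g_j\|\ge L\theta_j\quad\text{or}\quad V_j-\Delta_j\ge L\theta_j^2. \tag{7}$$

*There is a constant $c_*>0$, depending only on $\rho_1,\rho_2,\beta,\eta,N$, such that the number $G_k$ of indices $j<k$ with $\pi_j\ge c_*L\theta_j^2$ satisfies*

$$k\le C\big(G_k+\ln(\bar\delta/\theta_k)\big).$$

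**Proof.** Let $P=-g_j^Td_j(r_j)$. By (4), $\|g_j\|\le\sqrt{Lt_jP}+P/r_j$. Therefore

$$P\ge\min\{\|g_j\|^2/(4Lt_j),\ \|g_j\|r_j/2\}.$$

Write $\tilde\delta,\tilde r,\tilde s$ for $\delta_j,r_j,\|s_j\|$ divided by $\theta_j$, and put $\tilde\pi=\pi_j/(L\theta_j^2)$. Either alternative in (7) yields

$$\tilde\pi\ge\tfrac14\alpha_j\min\{1/t_j,\tilde r\}. \tag{8}$$

We distinguish three cases.

*Case 1.* $\hat\rho_j(\delta_j)\ge\rho_2$. Then $\tilde\pi\ge\frac14\min\{1/t_j,\tilde\delta\}$ and $\delta_{j+1}=\min\{2\delta_j,\bar\delta\}$.

*Case 2.* $\hat\rho_j(\delta_j)<\rho_2$ and $\alpha_j=1$. Lemma 2.1 gives $\tilde\pi\le C\tilde r^2$. With (8), this implies $\tilde r\ge c/t_j$ and $\tilde\pi\ge c/t_j$. Moreover $r_j\le\delta_{j+1}\le2\delta_j$.

*Case 3.* $\alpha_j<1$. Then $\alpha_j\ge\tilde s/\tilde\delta$. With $M=\max\{1,\tilde\delta\}$, Lemma 2.1 and (8) give $C\tilde s^2\ge\tilde\pi\ge\tilde s/(4t_jM)$. Hence

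$$\tilde s\ge\frac c{t_jM},\qquad\tilde\pi\ge\frac c{(t_jM)^2},\qquad\delta_{j+1}=\|s_j\|\le\frac{\delta_j}2.$$

Define

$$\Phi(a)=\max\{-\ln a,\ 2\ln a\},\qquad E_j=\Phi(\delta_{j+1}/\theta_j)-\Phi(\delta_j/\theta_j).$$

If $\delta_{j+1}\ge\theta_j$, then $E_j\le\ln4$. If $\delta_{j+1}<\theta_j$, the lower bounds above give $E_j\le\ln(Ct_j)$. Thus, for a constant $C_1\ge3$,

$$E_j+\ln2\le\ln(C_1t_j).$$

Choose $T\ge1$ with $3\ln(C_1T)/T\le\frac12\ln2$. Since $\ln(C_1t)/t$ decreases for $t\ge1$, Lemma 3.1 shows that the indices with $t_j>T$ contribute at most $\frac k2\ln2$ to $\sum_{j<k}(E_j+\ln2)$.

Now let $t_j\le T$. In Case 1 with $\tilde\delta\le1/2$, the radius doubles and $E_j=-\ln2$. In Case 3 with $\tilde\delta\ge\max\{2,2T/c\}$,

$$E_j\le\max\{-2\ln2,\ \ln(T/c)-\ln\tilde\delta\}\le-\ln2.$$

In all remaining situations, $\tilde\pi$ is bounded below by a constant $c_*>0$. Consequently

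$$\sum_{j<k}E_j\le-\tfrac k2\ln2+G_k\ln(C_1T).$$

Replacing $\theta_j$ by $\theta_{j+1}$ increases $\Phi$ by at most $2\ln(\theta_j/\theta_{j+1})$. Hence

$$0\le\Phi(\delta_k/\theta_k)\le2\ln(\bar\delta/\theta_k)+\sum_{j<k}E_j,$$

which proves the lemma. □

**Theorem 3.3.** *Suppose that (H1) holds, and apply SI, SF or BI.*

(a) *If $\|x-x_*\|\le D\le\bar\delta$ whenever $f(x)\le f_0$, and $\Delta_k>0$, then*

$$k\le C\big(LD^2/\Delta_k+\ln(\bar\delta/D)\big).$$

(b) *If (H2) holds, $\bar\delta\ge D=\sqrt{2\Delta_0/\mu}$, and $\Delta_k>\varepsilon\Delta_0$ with $\varepsilon\in(0,1)$, then*

$$k\le C\big(\kappa\ln(e/\varepsilon)+\ln(\bar\delta/D)\big).$$

**Proof.** (a) Take $\theta_j=V_j/(2LD)$. Since $V_j\le LD^2/2$, we have $\theta_0\le D$ and $L\theta_j^2\le V_j/2$. If $\Delta_j\ge V_j/2$, convexity gives $\|g_j\|\ge\Delta_j/D\ge L\theta_j$. Otherwise the second alternative in (7) holds. The second estimate in (6) yields $G_k\le CLD^2/V_k$. Apply Lemma 3.2, noting that $\ln(D/\theta_k)\le2LD^2/V_k$ and $V_k\ge\Delta_k$.

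(b) Take $\theta_j=\sqrt{\mu V_j/2}/L$. Then (7) follows in the same way from $\|g_j\|^2\ge2\mu\Delta_j$. The first estimate in (6) yields $G_k\le C\kappa\ln(e/\varepsilon)$. Apply Lemma 3.2 with $\theta_k\ge D\sqrt\varepsilon/(2\kappa)$. □

**Remark 3.1.** The theorem remains true if each iteration solves its subproblems only over a subspace that contains $g_k$ and is fixed during that iteration. The first equation in (4) then holds after projection onto the subspace, which suffices for all the estimates above.

Variant BF has a much better bound under (H3).

**Theorem 3.4.** *Suppose that (H1)–(H3) hold. Apply BF with $B_0=\mu I$ and $\bar\delta\ge D=\sqrt{2\Delta_0/\mu}$. If $\Delta_k>\varepsilon\Delta_0$ with $\varepsilon\in(0,1)$, then*

$$k\le n\ln\kappa+C\chi^6\ln(e/\varepsilon).$$

*The first $k$ iterations evaluate $f$ at no more than $C(n\ln\kappa+k\ln(e\chi))$ trial points.*

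**Proof.** Put $\Lambda=\ln(e\chi)$ and

$$\zeta_j=\frac{s_j^TB_jA^{-1}B_js_j}{s_j^TB_js_j},\qquad q_j=\frac{s_j^TB_js_j}{s_j^TAs_j}\le\zeta_j.$$

The function $\Psi(B)=\operatorname{tr}(A^{-1}B)-\ln\det(A^{-1}B)-n$ is nonnegative, and $\Psi(B_0)\le n\ln\kappa$. Assumption (H3) gives $y_j^TA^{-1}y_j\le s_j^Ty_j$ and

$$\frac{\det B_{j+1}}{\det B_j}=\frac{s_j^Ty_j}{s_j^TB_js_j}\ge\frac1{\chi q_j}.$$

Summing the changes of $\Psi$, we obtain

$$\sum_{j<k}(\zeta_j-\ln q_j)\le n\ln\kappa+k\Lambda. \tag{9}$$

Each summand is at least $\zeta_j/2$, since $\ln q_j\le\zeta_j/2$.

By (4) and the first inequality in (5), $\alpha_j\ge\min\{1,(1-\bar\rho)q_j\}$. Iteration $j$ uses $1+\log_2(1/\alpha_j)$ trial points, so (9) proves the last assertion.

We may assume $k\ge n\ln\kappa$. Then at least half of the summands in (9) are at most $4\Lambda$. For these indices, $\zeta_j\le8\Lambda$ and $\alpha_j\ge c\chi^{-4}$. Let $P=-g_j^Td_j(\bar\delta)$. We have $\|x_j-x_*\|\le\bar\delta$ and $(x_j-x_*)^TA(x_j-x_*)\le2\chi\Delta_j$. Convexity and (4) therefore give

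$$\Delta_j\le g_j^T(x_j-x_*)\le\sqrt{2\chi\zeta_jP\Delta_j}+P.$$

Thus $P\ge c\Delta_j/\chi^2$, and $\pi_j\ge c\chi^{-6}V_j$ for at least $k/2$ indices. The first estimate in (6) completes the proof. □

## 4. A matching lower bound

We now show that the other three variants can be slow under the hypotheses of Theorem 3.4.

**Theorem 4.1.** *Fix any admissible $\rho_1,\rho_2,\beta,\eta,N$ and one of SI, SF and BI. There are constants $\chi\ge1$ and $c>0$ with the following property. For every sufficiently large $\kappa$, there exist a $C^\infty$ function on $\mathbf R^3$ satisfying (H3) with $L/\mu=\kappa$, a radius $\bar\delta$, and a nonempty open set of starting points such that, with $B_0=\mu I$,*

$$\Delta_k>\Delta_0/2\qquad\text{for all }k\le c\kappa.$$

*For these starting points, $D\le\bar\delta\le5D$, where $D=\sqrt{2\Delta_0/\mu}$.*

The function is a long straight valley. The iterates advance along it while circling its axis. The circling keeps $B_k$ close to a matrix of rank one, so every longer trial step runs into the side of the valley.

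We first construct the motion across the valley. Let $\varphi$ be strongly convex on $\mathbf R^2$. For points $z_0,z_1,\dots$, put $S_0(\tau)=-\tau\nabla\varphi(z_0)$. For $k\ge1$, put

$$S_k(\tau)=-\Big(\frac{yy^T}{y^Ts}+\frac I\tau\Big)^{-1}g=-\tau\Big(g-\frac{\tau\,y^Tg}{y^Ts+\tau\|y\|^2}\,y\Big), \tag{10}$$

where $g=\nabla\varphi(z_k)$, $s=z_k-z_{k-1}$ and $y=g-\nabla\varphi(z_{k-1})$. Let $\alpha=1$ for SI and SF, and $\alpha=1/2$ for BI. The *planar recursion* is

$$z_{k+1}-z_k=\begin{cases}S_0(2),&k=0,\\ \alpha S_k(1/\alpha),&k\text{ odd},\\ S_k(1),&k\ge2\text{ even}.\end{cases} \tag{11}$$

Let $U$ be the rotation through $120^\circ$, and let $n_j=U^jn_0$ for a unit vector $n_0$, with indices modulo 3. We describe a point $z$ by $\xi(z)=6(n_0^Tz,n_1^Tz,n_2^Tz)$. These coordinates sum to zero, and $U$ maps $(\xi_0,\xi_1,\xi_2)$ to $(\xi_2,\xi_0,\xi_1)$. Define

$$\ell(z)=\max\{-4-\xi_0,\ -4-\xi_1,\ \xi_1-\xi_2-6\}.$$

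The set $\{\ell\le0\}$ is a triangle, so $\ell$ grows linearly at infinity.

**Lemma 4.2.** *There are constants $\epsilon_0,c_1>0$, a $C^\infty$ function $\varphi$ with bounded Hessian $\nabla^2\varphi\succeq\epsilon_0I$, and a solution $\{\bar z_k\}$ of (11) with the following properties.*

(a) *For $k\ge1$ the solution has period six, and this cycle is exponentially stable.*

(b) *$\ell(\bar z_k)\le c_1/4$ for all $k$. Also $\ell(\bar z_k+S_k(\tau))\ge c_1\tau$ for $\tau\ge2$ if $k\ge1$, and for $\tau\ge4$ if $k=0$.*

(c) *Let $\bar s_k,\bar y_k$ be its steps and gradient differences. The quotients $Q_k=\bar y_k^T\bar s_k/\bar y_k^T\bar s_{k+1}$ are finite, and $|Q_kQ_{k+1}|\le2/3$ for $k\ge1$.*

**Proof.** *The cycle.* Define $\omega$ by $(\omega^Tn_0,\omega^Tn_1,\omega^Tn_2)=(-2,-1,3)$, and let $\epsilon>0$ be small. We seek the cycle $b_0,a_1,b_1,a_2,b_2,a_0$, with $a_j=U^ja_0$ and $b_j=U^jb_0$. Its gradients are to be $n_j$ at $a_j$ and $n_j+\epsilon U^j\omega$ at $b_j$.

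With $u=b_0-a_0$, $v=a_1-b_0$ and $y=n_1-n_0-\epsilon\omega$, recursion (11) requires

$$v=-\Big(I+\frac{\epsilon\,\omega\omega^T}{\alpha\,\omega^Tu}\Big)^{-1}(n_0+\epsilon\omega),\qquad Uu=-n_1+\frac{y^Tn_1}{y^Tv+\|y\|^2}\,y. \tag{12}$$

At $\epsilon=0$ this system is triangular. Its solution is $v=-n_0$, $u=(n_1-n_0)/3$, and $\omega^Tu=1/3$. The implicit function theorem gives a smooth solution for small $\epsilon$. Set $a_0=(U-I)^{-1}(u+v)$.

The convex quadratics

$$F_j(z)=n_j^Tz+\frac{\epsilon}{2\omega^Tu}\big((U^j\omega)^T(z-a_j)\big)^2$$

have the required gradients at $a_j$ and $b_j$. Define $\bar z_0$ by $\bar z_0-2\nabla F_0(\bar z_0)=b_0$. Since $\nabla^2F_0$ has rank one, the steps to $b_0$ from $\bar z_0$ and from $a_0$ produce the same matrix $yy^T/y^Ts$ in (10). The solution starting at $\bar z_0$ therefore joins the cycle. At $\epsilon=0$,

$$\xi(a_0)=(5,-1,-4),\qquad\xi(b_0)=(2,2,-4),\qquad\xi(\bar z_0)=(14,-4,-10). \tag{13}$$

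*Interpolation.* Assign the value and gradient of $F_j$ to $a_j$ and $b_j$, and those of $F_0$ to $\bar z_0$. We claim that each of the seven values lies strictly above the other six tangent planes.

For two points assigned to the same $F_j$, this holds because their values of $(U^j\omega)^Tz$ differ. For different indices, it follows from (13) by continuity, except at the ties $n_j^Tb_j=n_{j+1}^Tb_j$.

To resolve these ties, put $\gamma=1+6/\alpha\ge7$. Up to $O(\epsilon^2)$, equation (12) gives

$$v=-n_0-\gamma\epsilon\omega,\qquad y^Tn_1=\tfrac32+\epsilon,\qquad y^Tv+\|y\|^2=\tfrac92-(4+\gamma)\epsilon.$$

To the same order, $n_0^Tu=-\frac12+\frac{10+\gamma}9\epsilon$ and $n_1^Tv=\frac12+\gamma\epsilon$. Hence, for small $\epsilon$,

$$(n_j-n_{j+1})^Tb_j=n_0^Tu+n_1^Tv\ge8\epsilon.$$

By symmetry it suffices to examine $b_2$, where $F_2(b_2)\ge n_0^Tb_2+8\epsilon$. At $a_0,b_0,\bar z_0$, the number $t=\omega^T(z-a_0)$ tends to $0,\frac13,-\frac{11}3$, respectively, while $\omega^T(b_2-a_0)\to3$. The three tangent planes of $F_0$ thus take at $b_2$ the values

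$$n_0^Tb_2+3\epsilon(3t-t^2/2)+O(\epsilon^2)\le n_0^Tb_2+3\epsilon.$$

This proves the claim.

To each tangent plane add $\epsilon_0/2$ times the squared distance from its base point, and take the maximum of the seven functions. For small $\epsilon_0$, each function is the strict maximum near its base point. Convolve with a smooth radial probability density of small support, and call the result $\varphi$.

The maximum is $\epsilon_0\|z\|^2/2$ plus a convex piecewise affine function. Hence $\nabla^2\varphi$ is bounded and at least $\epsilon_0I$. At the seven points $\varphi$ has the prescribed gradients, and near them $\nabla^2\varphi=\epsilon_0I$.

*Property (a).* Consider the six-step map on pairs (point, preceding step), based at $(b_0,u)$. Its Jacobian is a polynomial in $\epsilon_0$. At $\epsilon_0=0$ the gradients are locally constant, and the Jacobian has the form

$$\begin{pmatrix}I&O(\epsilon)\\0&O(\epsilon)\end{pmatrix},$$

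because the preceding step enters only through the matrix $\epsilon\omega\omega^T/\omega^Tu$.

A translation by $\zeta$ adds $\epsilon_0\zeta$ to every gradient. First-order perturbation theory shows that the semisimple double eigenvalue 1 moves to $1+\epsilon_0\sigma+o(\epsilon_0)$, where $\sigma$ runs through the eigenvalues of a matrix $E+O(\epsilon)$. Here $E$ is the derivative, at $\epsilon=0$, of the sum of the six steps with respect to a common shift of the gradients.

By (12), a shift $\zeta$ changes $v$ by $-\zeta$ and changes $Uu$ by $-\zeta+(\frac29+\frac2{27})yy^T\zeta$, to first order. The three rotated copies of $yy^T$ sum to $\frac92I$. Therefore

$$E=-6I+\tfrac43I=-\tfrac{14}3I.$$

If first $\epsilon$ and then $\epsilon_0$ is small enough, all four eigenvalues lie inside the unit circle.

*Property (b).* At $\epsilon=0$, (13) gives $\ell\le0$ at all seven points. The trial points from $b_0$ and $a_0$ have coordinates

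$$(2-6\tau,\ 2+3\tau,\ -4+3\tau)\quad\text{and}\quad(5-6\tau+X,\ -1+3\tau,\ -4+3\tau-X),$$

where $X=9\tau^2/(2\tau+1)\ge3.6\tau$ for $\tau\ge2$. Shifting coordinates cyclically gives these lower bounds for $\ell$ at the trial points.

| start | $b_0,b_1$ | $b_2$ | $a_0$ | $a_1,a_2$ | $\bar z_0$ |
|---|---|---|---|---|---|
| bound | $6\tau-6$ | $9\tau-12$ | $X-3$ | $X-3\tau$ | $6\tau-18$ |

All are positive in the stated ranges. By continuity, they remain so on any bounded range of $\tau$ when $\epsilon$ is small.

For large $\tau$, (10) gives $\|S_k(\tau)\|\ge\tau\operatorname{dist}(g,\operatorname{span}y)$. This distance is bounded below independently of small $\epsilon$, because neither $\omega$ nor $n_0-n_2$ is parallel to $n_0$. The norm of $S_0(\tau)$ also grows linearly. The linear growth of $\ell$ now gives (b), with $c_1$ independent of $\epsilon$.

*Property (c).* As $\epsilon\to0$, the quotients for $k\ge1$ tend alternately to

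$$\frac{y^Tv}{y^TUu}=-3\qquad\text{and}\qquad\frac{\omega^Tu}{\omega^Tv}=\frac16.$$

Also $Q_0$ is finite, since $\omega^Tv\ne0$. □

**Proof of Theorem 4.1.** Fix the objects of Lemma 4.2. Choose a smooth convex function $W\ge0$ on $\mathbf R^2$ with bounded Hessian, such that $W=0$ where $\ell\le c_1/2$ and $W\ge\ell^2$ where $\ell\ge c_1$. A sum of three smoothed one-sided quadratics, one for each affine piece of $\ell$, has these properties.

For $x=(z,w)\in\mathbf R^2\times\mathbf R$, define

$$f(x)=\varphi(z)+HW(z)+\tfrac\nu2w^2,\qquad x_0=(\bar z_0,\delta/\nu),\qquad\mu=\vartheta\nu.$$

The parameters are chosen in this order: a small $\varrho$, a small $c_2$ and a large $\delta$, a large $H$, a small $\vartheta$, and finally any sufficiently small $\nu$.

Let $\bar\delta=\bar\tau\delta\in[2D,4D)$, with $\bar\tau$ a power of two. Since $\Delta_0=\delta^2/(2\nu)+O(1)$, we have

$$\mu\bar\tau\le6\sqrt\vartheta. \tag{14}$$

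We prove by induction, for $k+1\le c_2/\nu$, that:

- $\|z_{k+1}-\bar z_{k+1}\|\le\varrho$;
- $\|s_k\|=\delta$, except that $\|s_0\|=2\delta$;
- $w_{k+1}<w_k$ and $0<f_k-f_{k+1}\le3\delta^2$.

Take $\varrho$ so small that along any such sequence $W(z_k)=0$, the second bound in Lemma 4.2(b) holds with $\frac34c_1$, and (c) holds with $3/4$ in place of $2/3$. This is possible because, by (10), $S_k(\tau)/\tau$ depends continuously on its data, uniformly in $\tau$.

Assume the claims for all earlier iterations. Then the slope $h_k=\nu w_k$ lies in $[(1-c_2)\delta,\delta]$.

*The matrices stay close to rank one.* For $k\ge1$, write

$$B_k=\frac{y_{k-1}y_{k-1}^T}{s_{k-1}^Ty_{k-1}}+Z_k,\qquad T_k=I-\frac{s_ky_{k-1}^T}{y_{k-1}^Ts_k},$$

and put $Z_0=B_0$. By (3), $x^TZ_{j+1}x=\min_t(x-ts_j)^TB_j(x-ts_j)$. Hence $0\preceq Z_1\preceq\mu I$. Choosing $t$ so that $x-ts_j=T_jx$ gives

$$0\preceq Z_{j+1}\preceq T_j^TZ_jT_j,\qquad\text{and so}\qquad\|Z_k\|\le\mu\|T_1\cdots T_{k-1}\|^2.$$

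Let $\hat s_j,\hat y_j$ be the planar parts of $s_j,y_j$, and let $J$ be the rotation through $90^\circ$. The third component of $y_j$ is $O(\nu\delta)$. Thus, for fixed $\delta$,

$$T_j=T_j^0+O(\nu),\qquad T_j^0=\begin{pmatrix}\Theta_j&0\\ O(\delta)&1\end{pmatrix},\qquad\Theta_j=\frac{J\hat y_{j-1}(J\hat s_j)^T}{\hat y_{j-1}^T\hat s_j}.$$

Multiplying the rank-one blocks, we find

$$\Theta_i\cdots\Theta_j=\frac{J\hat y_{i-1}(J\hat s_j)^T}{\hat y_{i-1}^T\hat s_i}\prod_{m=i}^{j-1}\frac{\hat y_m^T\hat s_m}{\hat y_m^T\hat s_{m+1}}.$$

By (c), this decays geometrically in $j-i$. All consecutive products of the $T_j^0$ are therefore bounded by some $K_0$. Expanding in the perturbations gives $\|T_1\cdots T_{k-1}\|\le K_0(1+O(K_0\nu))^k$. Since $k\le1/\nu$, we conclude that

$$\|Z_k\|\le K\mu, \tag{15}$$

with $K$ independent of $H$, $\vartheta$, $\nu$ and $k$.

*The trial steps follow (10).* Let $1\le\tau\le\bar\tau$ and $\lambda\tau\in[\frac12,2]$. By (14) and (15), $\|Z_k\|/\lambda\le12K\sqrt\vartheta$. The resolvent identity gives

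$$-\lambda(B_k+\lambda I)^{-1}g_k=\big(\lambda S_k(1/\lambda),\,-h_k\big)+o(1)$$

as $\vartheta,\nu\to0$, uniformly in $k$, $\tau$ and $\lambda$.

From now on, the constants in $O(\cdot)$ depend only on the objects of Lemma 4.2. The planar part of the last vector is $O(1)$, so its norm is $\delta(1+O(c_2+1/\delta))$. The norm of $(B_k+\lambda I)^{-1}g_k$ decreases in $\lambda$. The multiplier for the radius $\tau\delta$ therefore satisfies $\lambda\tau=1+O(c_2+1/\delta)$. Since $\|S_k'(\tau)\|\le\|\nabla\varphi(z_k)\|$, the trial step and its planar part satisfy

$$\|d_k(\tau\delta)\|=\tau\delta,\qquad\hat d_k(\tau\delta)=S_k(\tau)+\tau\,O(c_2+1/\delta). \tag{16}$$

*Long steps are rejected.* Let $\tau\ge2$, or $\tau\ge4$ if $k=0$. By (16) and (b), $\ell\ge c_1\tau/2$ at the trial point. Hence

$$f(x_k+d_k(\tau\delta))-f_k\ge\tfrac14Hc_1^2\tau^2-\tau\delta^2-O(1).$$

On the other hand, $R_k-f_k\le3N\delta^2$. For large $H$, the trial value exceeds $R_k$, and the step fails both acceptance tests.

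*The intended steps are accepted.* Let $s=d_0(2\delta)$ for $k=0$, $s=\alpha d_k(\delta/\alpha)$ for odd $k$, and $s=d_k(\delta)$ for the other $k$. By (16), its planar part obeys (11) with error $O(c_2+1/\delta)$, as did all earlier steps.

An exponentially stable cycle keeps a trajectory within any prescribed distance when the error at each step is small enough. We can thus choose $c_2$ and $\delta$ so that the new planar point is within $\varrho$ of $\bar z_{k+1}$. In particular, $W$ vanishes there.

The planar part of $s$ is $O(1)$, and its third component $s_w$ is negative. For $\nu\le\delta^{-2}$, both $f_k-f(x_k+s)$ and $-g_k^Ts$ equal $h_k|s_w|+O(1)$. Their quotient is $1+O(\delta^{-2})$, which exceeds $\max\{\rho_2,\beta\}$ for large $\delta$. So $s$ passes the Armijo test, and its ratio is at least $\rho_2$ when it is a full trial step. The decrease is at most $3\delta^2$.

It remains to check that the algorithm selects $s$. At $k=0$, all trial steps are parallel to $-g_0$, and every variant halves their length down to $2\delta$. After that:

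- SF starts each iteration at radius $\bar\delta$ and halves it down to $\delta$.
- SI starts at $4\delta$ for $k=1$ and at $2\delta$ afterwards, and halves down to $\delta$.
- BI starts each odd iteration at $2\delta$ and backtracks once. It starts each even iteration at $\delta$, accepts the step and doubles the radius.

This closes the induction.

Finally, for $k+1\le c_2/\nu$,

$$\Delta_k\ge\frac{h_k^2}{2\nu}\ge(1-c_2)^2\frac{\delta^2}{2\nu}>\frac{\Delta_0}2.$$

Choose $\chi$ with $\nabla^2(\varphi+HW)\preceq\chi\epsilon_0I$. It does not depend on $\nu$. Then (H3) holds with $A=\chi\operatorname{diag}(\epsilon_0,\epsilon_0,\nu)$ and $L=\chi\epsilon_0$. Hence $\kappa=L/(\vartheta\nu)$ is a constant multiple of $1/\nu$, and it takes every sufficiently large value. All the estimates allow a small change in $x_0$, which gives the open set. □

**Remark 4.1.** Along these runs $\det B_k$ decreases geometrically. This follows from (c) and

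$$\frac{\det B_{k+1}}{\det B_k}\le\frac{(s_k^Ty_k)(s_{k-1}^Ty_{k-1})}{(y_{k-1}^Ts_k)^2}.$$

The accepted steps thus never repair the underestimated curvature. Variant BF updates along the direction of the longest trial step, so each rejection caused by a severe underestimate increases the determinant.

## 5. Conclusions

For BFGS models, backtracking along a rejected step can do much more than save linear algebra. Under (H3), with $B_0=\mu I$ and a fixed large radius, it lowers the worst-case iteration count in three variables from order $\kappa$ to $O(\ln\kappa)$. The methods that re-solve or inherit the radius are never worse in order than gradient descent on smooth strongly convex problems, although no bounds are imposed on their matrices. In the worst case they are no better.

The lower bound has limits. It uses exact subproblem solutions, the factors $1/2$ and $2$, the initial matrix $\mu I$ and a large constant $\chi$. It matches the factor $\kappa$ in Theorem 3.3, but not the factor $\ln(1/\varepsilon)$. It does not cover methods that also update $B_k$ at rejected trial points.
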